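# ON THE CONVERSE OF THE WEAK ANGLE CRITERION FOR GRADIENT-LIKE SYSTEMS

Claude

*Autonomous unpublished manuscript*

**ABSTRACT**

Phuong and Nhan proved that a bounded trajectory of a gradient-like system has finite length if the Lyapunov function satisfies the Kurdyka–Łojasiewicz inequality and a weak angle condition with a sufficiently small error. We ask the converse. If all trajectories near a semistable equilibrium have finite length, can the Lyapunov function be chosen so that this criterion applies? The answer is yes for smooth systems whose trajectory length depends continuously on the initial point, and for real analytic systems in the plane. It is no for polynomial systems in every dimension $n\ge4$. We construct an explicit globally asymptotically stable polynomial system whose trajectories all have finite length, but none of whose strict Lyapunov functions satisfies the Kurdyka–Łojasiewicz inequality at the equilibrium. The analytic case $n=3$ is left open.

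**Keywords:** gradient-like systems, weak angle condition, Kurdyka–Łojasiewicz inequality, converse Lyapunov theorem.

## 1. Introduction

Consider the autonomous system
$$u'(t)=G(u(t)),\qquad t\ge0, \tag{1}$$
where $G$ is a smooth vector field on an open subset of $\mathbb R^n$. The system is gradient-like if it has a *strict Lyapunov function*, that is, a $C^1$ function $F$ with $\langle G,\nabla F\rangle<0$ wherever $G\ne0$.

Such a function does not force bounded solutions to converge, as the spiral example of Palis and de Melo [12] shows. The usual remedy is to assume the Kurdyka–Łojasiewicz (KL) inequality for $F$, together with the angle condition
$$\langle G,-\nabla F\rangle\ge\alpha\|G\|\|\nabla F\|,\qquad \alpha>0; \tag{2}$$
see Lageman [8] and Merlet and Nguyen [11]. Phuong and Nhan [13] replaced (2) by a weak angle condition due to Huang [6], and still obtained
$$\int_0^\infty\|u'(t)\|\,dt<\infty. \tag{3}$$

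The conclusion (3) concerns only $G$, whereas the hypotheses concern a function $F$ that we are free to choose. Does (3), for all solutions near a stable equilibrium, imply that a suitable $F$ exists? For condition (2) the answer is no, even for planar polynomial fields (see the remark after Theorem 5). The error terms of the weak angle condition remove that obstruction. What remains is to decide whether the KL inequality restricts the system itself or only the choice of $F$.

Several works exclude Lyapunov functions of a prescribed form. Bacciotti and Rosier [2], Ahmadi and El Khadir [1], and Liu and Fitzsimmons [9] gave asymptotically stable planar polynomial systems with no analytic Lyapunov function. The recent preprint [15, Theorem 11.1] gives polynomial systems on $\mathbb R^5$ with no Lyapunov function definable in an exponentially bounded o-minimal structure. These statements do not decide our question. The KL inequality holds for all definable $C^1$ functions [7], but also for many others. In fact, by Theorem 5, all the planar examples just mentioned have KL Lyapunov functions.

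Our main result, Theorem 9, is that the KL inequality does restrict the system. We give a globally asymptotically stable polynomial field on $\mathbb R^4$ for which every trajectory satisfies (3), yet every forward invariant neighborhood of $0$ inside a small ball of radius $\delta$ has inner diameter at least $\mathrm{const}/\delta$. This excludes every KL Lyapunov function. In the other direction, we prove the converse near semistable equilibria when the trajectory length is continuous (Theorem 4), and when $G$ is planar and analytic (Theorem 5).

Section 2 contains the definitions and the known results that we use. Section 3 proves the positive results first and then constructs the counterexample.

## 2. Notations and hypotheses

We write $u(t;x)$ for the solution of (1) starting at $x$, and
$$L(x)=\int_0^\infty\|G(u(t;x))\|\,dt$$
for its length.

**Definition 1.** Let $\Im$ be the class of continuous non-decreasing functions $\Theta:\mathbb R^+\to\mathbb R^+$ that vanish exactly at $0$ and satisfy $1/\Theta\in L^1_{loc}(\mathbb R^+)$. The function $F$ satisfies the *KL inequality* at $a$ if, for some $\Theta\in\Im$ and all $x$ near $a$,
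$$\Theta(|F(x)-F(a)|)\le\|\nabla F(x)\|. \tag{4}$$

**Definition 2.** A solution $u$ satisfies the *weak angle condition* if there are $\alpha,\beta>0$ and non-increasing $C^1$ functions $M,N$ tending to $0$ such that, for $t\ge0$,
$$\langle G(u),-\nabla F(u)\rangle\ge\alpha\|G(u)\|\|\nabla F(u)\|+M'(t),\qquad \beta\|\nabla F(u)\|\ge\|G(u)\|+N'(t). \tag{5}$$

**Theorem 1 (Phuong and Nhan [13, Theorem 5]).** *Let $F$ be a strict Lyapunov function and $u$ a bounded solution satisfying (5). Suppose that (4) holds at an $\omega$-limit point of $u$, and that for some $\Psi:\mathbb R^+\to\mathbb R^+$ and $C>0$,*
$$\Theta(x+y)\le C[\Theta(x)+\Psi(y)]\quad(x,y\ge0),\qquad\int_0^\infty\Psi(M(t))\,dt<\infty. \tag{6}$$
*Then $u$ has finite length.*

**Definition 3.** An equilibrium $a$ is *semistable* if it is Lyapunov stable and every solution starting near $a$ converges to a Lyapunov stable equilibrium. We say that *the criterion applies at $a$* if there is one strict Lyapunov function near $a$ for which every solution starting close to $a$ satisfies the hypotheses of Theorem 1.

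Semistability allows a continuum of equilibria. For an isolated equilibrium it is the same as asymptotic stability.

**Definition 4.** A *normalized Lyapunov function* near $a$ is a continuous function $V\ge0$ that vanishes exactly at the equilibria and, away from them, is $C^1$ with
$$\langle G,\nabla V\rangle<0,\qquad\|\nabla V\|\ge1.$$

We use two classical results.

**Theorem 2.**

1) (Massera [10]) *Near an asymptotically stable equilibrium $a$ there is a smooth strict Lyapunov function that vanishes at $a$ and is positive elsewhere. It can be taken global if $a$ is globally asymptotically stable.*

2) (Wilson [14]) *Let $G$ have no zeros in an open set. On this set let $f$ be continuous, with a continuous derivative $\dot f$ along the flow, and let $\varepsilon>0$ be a continuous function. Then there is a smooth $V$ with $|V-f|<\varepsilon$ and $|\langle G,\nabla V\rangle-\dot f|<\varepsilon$.*

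## 3. The main results

We first reduce the question to the construction of a normalized Lyapunov function.

**Lemma 3.** *Let $a$ be semistable and let $V$ be a normalized Lyapunov function near $a$. Then there are a strict Lyapunov function $F$ near $a$ and $\Theta\in\Im$ such that (4) holds at every equilibrium near $a$, and every solution of finite length starting near $a$ satisfies (5) and (6).*

**Proof.** Take a closed ball $K$ about $a$ in the domain of $V$. Take a smaller closed ball $K_0$ whose solutions converge and stay in the interior of $K$. Let $v_0=1+\max_KV$. With $\sup\emptyset=0$, define for $0<v\le v_0$
$$\tau(v)=\sup\{t: V(u(t;x))\ge v\text{ for some }x\in K_0\},\qquad m(v)=1+\sup_{K\cap\{V\ge v\}}\|\nabla V\|.$$
Both functions are finite ($\tau$ by Dini's theorem) and non-increasing. Every non-increasing function on $(0,v_0]$ has a convex non-increasing majorant. So we can choose a convex non-increasing $\gamma\ge0$ on $(0,\infty)$ with
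$$e^{-\gamma(v)}\le v\,e^{-\tau(v)}/m(v),\qquad 0<v\le v_0.$$

Put $\chi(v)=\int_0^ve^{-\gamma}$ and $F=\chi\circ V$. Away from the equilibria, $\|\nabla F\|\le Ve^{-\tau(V)}$ in $K$. Hence $F$ is $C^1$, with zero gradient at the equilibria, and it is a strict Lyapunov function. By the definition of $\tau$,
$$\|\nabla F(u(t;x))\|\le v_0e^{-t}\qquad (x\in K_0).$$

Let $\Theta(s)=\min\{\sqrt s,\ \chi'(\chi^{-1}(s))\}$. Then $\Theta\in\Im$, since $\int_0^s1/\Theta\le2\sqrt s+\chi^{-1}(s)$. Inequality (4) follows from $\|\nabla V\|\ge1$. By convexity of $\gamma$, the ratio
$$\chi(v)/\chi'(v)=\int_0^ve^{\gamma(v)-\gamma(v-\sigma)}\,d\sigma$$
is non-decreasing. Thus $\Theta(s)/s$ is non-increasing, and $\Theta$ is subadditive.

For a solution of finite length starting in $K_0$, set
$$M(t)=\int_t^\infty\|G(u)\|\|\nabla F(u)\|,\qquad N(t)=\int_t^\infty\|G(u)\|.$$
Then (5) holds with $\alpha=\beta=1$. Since $M(t)=O(e^{-t})$, condition (6) holds with $\Psi=\Theta$ and $C=1$. □

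Here $N$ absorbs the whole speed, so the substance of the converse is the existence of $V$. The first construction uses the remaining length, an idea found in the work of Bhat and Bernstein [3].

**Theorem 4 (Converse for continuous length).** *Let $a$ be semistable and let $L$ be finite and continuous near $a$. Then there is a normalized Lyapunov function near $a$, and the criterion applies at $a$. The assumption on $L$ holds if $L(x)\to0$ as $x\to e$, for each equilibrium $e$ near $a$.*

**Proof.** Along the flow, $\dot L=-\|G\|$. Apply Theorem 2 away from the equilibria, with $f=2L$ and $\varepsilon=\min\{L,\|G\|\}$. We obtain $V$ with $L<V<3L$ and $\langle G,\nabla V\rangle<-\|G\|$. Extended by zero, $V$ is normalized, and Lemma 3 applies.

For the last assertion, write $L(x)=\int_0^t\|G(u(\sigma;x))\|d\sigma+L(u(t;x))$. The first term is continuous in $x$. Given $x_0$, the second is uniformly small near $x_0$ once $u(t;x_0)$ is close to its limit. □

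In the analytic plane no assumption on $L$ is needed to construct $V$. Planar converse Lyapunov theorems are also a subject of [15], and whenever a definable $C^1$ Lyapunov function is available, the KL inequality follows from [7]. The proof below is direct and allows non-isolated equilibria. It adapts the talweg idea of D'Acunto and Kurdyka [5], which locates the smallest gradients on finitely many analytic arcs.

**Theorem 5 (Converse in the plane).** *Let $G$ be real analytic near a semistable equilibrium $a\in\mathbb R^2$. Then there is a strict Lyapunov function near $a$ satisfying the KL inequality at $a$. The criterion applies at $a$ if and only if all solutions starting near $a$ have finite length.*

**Proof.** By Lemma 3 and Theorem 1, it suffices to construct a normalized Lyapunov function. We may assume $a=0$ and $G\not\equiv0$. The function
$$D=\|G\|^2\operatorname{div}G-\langle (dG)G,G\rangle$$
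is analytic, and equals $\|G\|^3\operatorname{div}(G/\|G\|)$ where $G\ne0$.

Take the union of the coordinate axes and the zero sets of those of $G_1,G_2,D$ that are not identically zero. In a small punctured disc it consists of disjoint analytic half-branches $\Gamma_1,\dots,\Gamma_m$ of finite length, each meeting every concentric circle once. After shrinking the disc, on each branch $G$ is either everywhere transversal or everywhere tangent (possibly zero). The branches bound $m$ sectors, in each of which $G_1,G_2,D$ do not change sign.

*Case 1: solutions starting near $0$ cross the branches a bounded number of times.* Between crossings both coordinates are monotone. So $L(x)$ is at most a constant times the diameter of the forward orbit of $x$. This diameter tends to $0$ as $x$ tends to a stable equilibrium, and Theorem 4 applies.

*Case 2: the number of crossings is unbounded in every neighborhood of $0$.* Tangent branches cannot be crossed, and each transversal branch is crossed in only one direction. Hence all branches are transversal and are crossed in one cyclic order, say from $\Gamma_j$ to $\Gamma_{j+1}$ through the sector $S_j$. In particular, $0$ is an isolated equilibrium and is asymptotically stable.

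No nonzero solution near $0$ remains in one sector forever. Such a solution would meet a solution that crosses the sector closer to $0$, contradicting uniqueness.

Parametrize $\Gamma_j$ as $\gamma_j(\ell)$, by arc length from $0$. The transition maps $P_j$ from $\Gamma_j$ to $\Gamma_{j+1}$ are defined for small $\ell>0$, have nonzero derivative, and tend to $0$ with $\ell$. Thus $P_j'>0$. Every point of $S_j$ near $0$ exits through the range of $P_j$, so it lies on an orbit arc that enters at some $\gamma_j(\ell)$. At that point define
$$W_j=\ell+P_j(\ell)+P_{j+1}P_j(\ell)+\cdots\qquad(m\text{ terms}).$$

This is a smooth first integral in the sector, and it tends to $0$ at the origin. Its arc length derivative exceeds $1$ along both $\Gamma_j$ and $\Gamma_{j+1}$. The field $\|\nabla W_j\|\,G/\|G\|$ is a rotation of $\nabla W_j$ by a right angle, so it is divergence-free. Therefore, along solutions,
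$$\frac d{dt}\log\|\nabla W_j\|=-\frac{D}{\|G\|^2}.$$
Thus $\|\nabla W_j\|$ is monotone on each orbit arc in $S_j$, and so it exceeds $1$ throughout.

On $\Gamma_j$ we have $W_{j-1}-W_j=\ell-P(\ell)$, where $\ell$ is the preceding position on $\Gamma_{j-1}$ and $P$ is the return map of that branch. This difference is positive, because $P$ is increasing and its iterates tend to $0$.

To remove the jumps, parametrize a thin strip in $S_j$ by
$$\Pi(\ell,\sigma)=u(\sigma d(\ell);\gamma_j(\ell)),\qquad0\le\sigma\le1.$$
Choose the smooth function $d>0$ so that $d$ and $|d'|$ are pointwise small enough to keep the strip away from $\Gamma_{j+1}$ and to give $\|\partial_\ell\Pi\|\le2$. On the strip replace $W_j$ by
$$(1-\kappa(\sigma))\,W_{j-1}(\gamma_j(\ell))+\kappa(\sigma)\,W_j(\gamma_j(\ell)),$$
where $\kappa$ is smooth and non-decreasing, equal to $0$ near $0$ and to $1$ near $1$. This expression is non-increasing in $\sigma$, and its $\ell$-derivative exceeds $1$.

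We obtain a function $W$ that is smooth off $0$, non-increasing along solutions, and satisfies $\|\nabla W\|\ge1/2$. Let $F_0$ be given by Theorem 2, scaled so that $\|\nabla F_0\|\le1$ near $0$. Then $V=4W+F_0$ is normalized. □

**Remark.** The converse fails for the classical condition (2). For $G=(y-x^3,-y^3)$ the origin is asymptotically stable. All solutions have finite length, since $y$ is monotone and $x''=-y^3$ whenever $x'=0$, so that $x'$ changes sign at most once. A strict Lyapunov function satisfying (2) would be non-increasing along $G+\alpha(0,G_1)$, which would make the origin stable for that field. But the linearization of that field has the eigenvalue $\alpha>0$.

We now construct the counterexample. Write $u=(z,c)\in\mathbb C^2=\mathbb R^4$, with $z=x+iy$ and $c=p+iq$. Fix
$$H=100,\qquad A=2000,\qquad\nu=10^{-14}.$$
For $u\neq0$ put
$$\rho=\|u\|,\quad\mu=\frac{|z|^2}{\rho^2},\quad\xi=\frac{xy}{\rho^2},\quad w=\frac{p^2q^2}{\rho^4},\quad s=\frac q{\rho^3},\quad k=\frac{\rho^6}{p^2+\rho^{12}},$$
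$$g=(4\mu-1)(1-2\mu),\qquad R=-1+AH(2w\xi^2-\rho^2),\qquad b=Awg-k\,\frac{y^2}{\rho^2}.$$
Let $T=T_1+T_2$, where
$$T_1=\frac{(1-\mu)\left(\nu+(\mu-\frac12)^2+s^2\right)}{\rho^2(1+s^2)^2},\qquad T_2=\frac14\log\frac{p^2+\rho^6}{p^2+\rho^4}.$$
Finally, define
$$Y=\Big(\big(R+(1-\mu)b-iAw\xi\big)z,\ \big(R-\mu b+i\big)c\Big),\qquad X=Y+\langle\nabla T,Y\rangle\,(iz,0). \tag{7}$$

The field $X$ is rational, with rational coefficients. Its denominators are products of $\rho^2$, $p^2+\rho^4$, $p^2+\rho^6$, $p^2+\rho^{12}$ and $q^2+\rho^6$. So there is a polynomial $Q$, positive off $0$, such that
$$G=QX \tag{8}$$
is a polynomial field with integer coefficients and $G(0)=0$. Off the origin, $G$ and $X$ have the same oriented orbits. In Lemmas 6–8, "solution" means a solution of $u'=X(u)$.

The planes $z=0$ and $c=0$ are invariant. Away from them set
$$\vartheta=\arg c,\qquad\psi=\arg z,\qquad\phi=\psi-T.$$
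Since $T$ is invariant under rotations of $z$, we have $\langle\nabla T,X\rangle=\langle\nabla T,Y\rangle$. Hence (7) becomes
$$\vartheta'=1,\qquad(\log\rho)'=R,\qquad\phi'=-Aw\xi,\qquad\left(\log\left|\frac zc\right|\right)'=b,\qquad\mu'=2\mu(1-\mu)b, \tag{9}$$
where
$$\xi=\tfrac\mu2\sin2\psi,\qquad w=(1-\mu)^2\sin^2\vartheta\cos^2\vartheta,\qquad b=Awg-k\mu\sin^2\psi.$$
In particular, $\mu'\le0$ whenever $\mu\le1/4$ or $\mu\ge1/2$.

The roles of the terms are as follows. The variable $c$ is a clock. When $q$ passes through $0$, the term $T_1$ winds $z$ many times and then unwinds it. A deviation $\phi$ from this winding is later converted into growth of $\rho$. When $p$ passes through $0$, the term $k$ collapses $z$ unless $\phi+\frac12\log\rho$ is almost a multiple of $\pi$. No trajectory can meet this condition forever, but by continuity a suitable path of initial points contains a point that meets it once more.

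For $\rho\le1$ the definitions give
$$0\le T_1\le\frac{\rho^4}{q^2},\qquad|T_2|\le\frac{\rho^4}{p^2},\qquad\left|T_2-\tfrac12\log\rho\right|\le\frac{|p|}{\rho^3},\qquad\|\nabla T\|\le C\rho^{-5}. \tag{10}$$
For the third bound, the left side is at most $\frac14\log(1+p^2/\rho^6)$. For the fourth, write $T_1=\rho^{-2}h(\mu,s)$, where $h$, $h_\mu$, $h_s$ and $sh_s$ are bounded, and note that $\|\nabla T_2\|\le C\rho^{-3}$.

The first two bounds imply $w|T|\le p^2+q^2\le\rho^2$ for $\rho\le1$. Since $w\le1$, we obtain for all $\rho>0$
$$w\,|\sin2\psi-\sin2\phi|\le2\rho^2. \tag{11}$$

**Lemma 6.** *Every solution is defined for $t\ge0$ and satisfies $\rho(t)\le e^{H-t}\rho(0)$. If $zc\ne0$, then $\phi(t)$ and $t+\log\rho(t)$ have finite limits.*

**Proof.** If $zc=0$, then $R\le-1$. Otherwise (9), (11) and $|\xi|\le1/2$ give
$$\left|(\sin^2\phi)'+\frac{2Aw\xi^2}{\mu}\right|\le A\rho^2. \tag{12}$$
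As $\mu\le1$, it follows that $(\log\rho+H\sin^2\phi)'\le-1$. This proves the bound on $\rho$. Then $R$ is bounded along the solution, so the solution cannot reach $0$ in finite time, and it is global.

Since $\rho^2$ is integrable, (12) shows that $w\xi^2$ is integrable and that $\sin^2\phi$ converges. Hence the continuous function $\phi$ converges. Also $R+1$ is integrable, so $t+\log\rho$ converges. □

**Lemma 7.** *Every solution has finite length.*

**Proof.** If $z=0$, then $c'=(R+i)c$. If $c=0$, then $T=\frac12\log\rho$ and $z'=(1+\frac i2)Rz$. In both cases Lemma 6 gives the result. So let $zc\ne0$, and denote the two limits in Lemma 6 by $\phi_\infty$ and $\lambda_\infty$.

We claim that $\mu<1/4$ at some time. Otherwise
$$1/4\le\mu\le\max\{\mu(0),1/2\}<1$$
for all $t$. Then $\log|z/c|$ is bounded, so the integrals of $b$ over all time intervals are uniformly bounded.

Let $t_j=t_0+j\pi$ be the zeros of $p$, and put $r_j=\rho(t_j)$ and $I_j=[t_j,t_j+r_j^5]$. On $I_j$, as $j\to\infty$, we have $\rho/r_j\to1$ and $|p|\le\rho r_j^5$, while $|q|/\rho$ stays bounded away from $0$. Thus $k\ge r_j^{-6}/3$ on $I_j$ for large $j$, and by (10),
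$$\psi=\phi_\infty+\tfrac12(\lambda_\infty-t_0)-\tfrac{j\pi}2+o(1)\qquad\text{on }I_j.$$
So $\sin^2\psi\ge1/3$ on $I_j$, either for all large even $j$ or for all large odd $j$. For these $j$,
$$\int_{I_j}b\,dt\le Ar_j^5-\frac1{36r_j}\longrightarrow-\infty.$$
This contradiction proves the claim.

Once $\mu<1/4$, it is non-increasing, and $g$ is bounded above by a negative constant. Since $\int^\infty w\,dt=\infty$, we get $\mu\to0$. For large $t$, therefore, $b\le-\frac A2\sin^2\vartheta\cos^2\vartheta$. The mean of the right side is $-A/16=-125$, so $|z|\le Ce^{-125t}$.

For $\rho\le1$ we have $|b|\le C\rho^{-6}$ and $\|Y\|\le C\rho^{-5}$. By (7) and (10),
$$\|X\|\le C\left(\rho+\rho^{-10}|z|\right).$$
This is integrable, because $\rho$ is comparable to $e^{-t}$. □

Next we study returns to the region where $T_1$ is large. Reading $\phi$ modulo $2\pi$, define
$$\mathcal B=\left\{|s|\le1,\ |\mu-\tfrac12|\le\tfrac18,\ |\phi|\le\tfrac\pi4\right\},\qquad\mathcal S=\left\{q=0,\ (\mu-\tfrac12)^2\le\nu,\ |\phi|\le\tfrac1H\right\}.$$
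The set $\mathcal S$ lies in the interior of $\mathcal B$ and contains points of every positive norm.

**Lemma 8.** *There are $r_0>0$ and a continuous function $\Lambda:\mathcal B\cap B(0,r_0)\to\mathbb R$ such that*
$$\log\rho-2+\tfrac H3\sin^2\phi\ \le\ \Lambda\ \le\ \log\rho+H\sin^2\phi. \tag{13}$$
*If $\Lambda(u)\in2\pi\mathbb Z$, then the forward orbit of $u$ contains a point of $\mathcal S$ of norm at least $e^{\Lambda(u)-2}$.*

**Proof.** Consider a solution starting at $u\in\mathcal B$, with $\|u\|=r$ and $\phi(0)\in[-\pi/4,\pi/4]$. All estimates below are uniform as $r\to0$.

We have $\vartheta(0)=O(r^2)$ modulo $\pi$. The first zero of $p$ therefore occurs at a time $t_1=\pi/2+O(r^2)$, and $q$ vanishes at $t_2=t_1+\pi/2$. Define
$$\Lambda(u)=2\psi(t_1)=2\phi(t_1)+2T(u(t_1)).$$
This depends continuously on $u$.

On $[0,t_2]$ we have $\mu\le5/8$, $\rho$ is comparable to $r$, and $|p|$ is comparable to $r|t-t_1|$. Hence, using (10),
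$$\Lambda(u)=\log\rho(t_1)+2\phi(t_1)+O(r^2),\qquad k\le\frac{Cr^4}{(t-t_1)^2+r^{10}}. \tag{14}$$

Put $\lambda=\log(\rho/r)$ and $\bar w=(1-\mu)^2\sin^2t\cos^2t$. By (9) and (11), up to errors $O(r^2+k\sin^2\psi)$, the functions $\mu,\phi,\lambda$ satisfy
$$\mu'=2A\bar w\mu(1-\mu)g,\qquad\phi'=-\tfrac A2\bar w\mu\sin2\phi,\qquad\lambda'=-1+\tfrac{AH}2\bar w\mu^2\sin^22\phi. \tag{15}$$

Consider the exact solution of (15) with the same initial data. It satisfies
$$(\tan\phi)'=-A\bar w\mu\tan\phi,\qquad(\mu-\tfrac12)'=-4A\bar w\mu(1-\mu)(4\mu-1)(\mu-\tfrac12),$$
and $\lambda'=-1-H\mu(\sin^2\phi)'$. Thus $|\phi|$ and $|\mu-\frac12|$ are non-increasing, and $\mu\in[3/8,5/8]$. Both $(3/8)^3\pi/16$ and $2(3/8)^4\pi/8$ exceed $1/100$. Therefore this exact solution satisfies
$$|\phi(\pi)|\le|\phi(\pi/2)|\le e^{-20},\qquad|\mu(\pi)-\tfrac12|\le e^{-20}, \tag{16}$$
$$\tfrac38H\left(\sin^2\phi(0)-e^{-40}\right)\le\lambda(\pi/2)+\tfrac\pi2\le H\sin^2\phi(0). \tag{17}$$

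By (14), the integral of $k$ over $\{|t-t_1|\ge r\}$ is $O(r^3)$. Gronwall's inequality shows that the true solution and the solution of (15) differ by $o(1)$ on $[0,t_1-r]$. For $\phi$ and $\lambda$ this remains true up to $t_1$, since their derivatives are bounded. Now (14), (16) and (17) give (13) for small $r$.

Suppose that $\Lambda(u)\in2\pi\mathbb Z$, that is, $\sin\psi(t_1)=0$. For $|t-t_1|\le r$, the bounds (10) and the boundedness of $\phi'$ and $\lambda'$ give
$$|\sin\psi(t)|\le C\min\{1,r^{-2}|t-t_1|\}+Cr^2.$$
Together with (14), this yields
$$\int_0^{t_2}k\sin^2\psi\,dt\le C\int_{\mathbb R}\min\{1,r^4\tau^{-2}\}\,d\tau+O(r^3)=O(r^2).$$
The comparison with (15) therefore holds on all of $[0,t_2]$. Since $e^{-20}<\sqrt\nu<1/H$, the bounds (16) give $u(t_2)\in\mathcal S$ for small $r$. Finally, $R\ge-1-o(1)$, so
$$\log\rho(t_2)\ge\log\rho(t_1)-\pi/2-o(1)\ge\Lambda(u)-2.\qquad\square$$

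The last step uses the standard fact that the KL inequality bounds the length of gradient curves; see Kurdyka [7] and Bolte et al. [4].

**Theorem 9 (Failure of the converse).** *For every $n\ge4$ there is a polynomial vector field on $\mathbb R^n$, with integer coefficients, that has the following properties.*

1) *The origin is globally asymptotically stable, the system is gradient-like, and every solution has finite length on $[0,\infty)$.*

2) *For all small $\delta>0$, every forward invariant neighborhood $U\subset B(0,\delta)$ of $0$ contains a point from which every path to $0$ in $U$ has length at least $\nu/(20\delta)$.*

3) *No $C^1$ function that has a strict local minimum at $0$ and is non-increasing along solutions near $0$ satisfies the KL inequality at $0$. In particular, no strict Lyapunov function does, and Theorem 1 applies to no solution, whatever the choice of $F$.*

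**Proof.** It suffices to prove 1) and 2) for $n=4$. For larger $n$, add the equations $u_j'=-u_j$ for $j>4$. Projection onto $\mathbb R^4$ then preserves forward invariant neighborhoods and does not increase lengths.

1) Take $G$ from (8). By Lemma 6, $X$ has no zeros and its forward orbits are bounded. So each nonzero solution of (1) is global and traverses a whole forward orbit of $X$. The assertion follows from Lemmas 6 and 7 and Theorem 2.

2) Let $\delta\le r_0$ and $r_*=\sup\{\|u\|:u\in U\cap\mathcal S\}\in(0,\delta]$. Choose $u_0\in U\cap\mathcal S$ with $r=\|u_0\|>r_*/2$. Then
$$\Lambda(u_0)\le\log r+1,\qquad T_1(u_0)\le2\nu r^{-2}.$$

Follow any path in $U$ from $u_0$ to $0$. Stop when it first meets the boundary of $\mathcal B$ or the set $\{T_1=3\nu r^{-2}\}$. In $\mathcal B$ we have $(1-\mu)(1+s^2)^{-2}\ge3/32$. Hence, on the stopped arc,
$$\nu+(\mu-\tfrac12)^2+s^2\le32\,\nu\,(\rho/r)^2. \tag{18}$$
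In particular $\rho\ge r/6$, so the arc stops before it reaches $0$.

On this arc $\Lambda<\log r+10$. Otherwise, by continuity, $\Lambda$ would take a value in $2\pi\mathbb Z\cap[\log r+3,\log r+10]$. Lemma 8 and the invariance of $U$ would then give a point of $U\cap\mathcal S$ of norm at least $er>r_*$, which is impossible. By (13), it follows that on the arc
$$\log(\rho/r)+\tfrac H3\sin^2\phi<12. \tag{19}$$
Combining (18) and (19), we get
$$(\mu-\tfrac12)^2+s^2\le32e^{24}\nu<\tfrac1{64},\qquad\sin^2\phi<\frac{3(12+\log6)}H<\frac12.$$

Thus the arc does not meet the boundary of $\mathcal B$. It ends at $T_1=3\nu r^{-2}$, so $T_1$ has increased by at least $\nu r^{-2}$. For small $\delta$, (10) gives $|T_2|\le1$ on the arc, and also $|\phi|\le\pi/4$ there. Hence $\arg z=\phi+T$ changes by at least $\nu r^{-2}-4$. Meanwhile $|z|\ge\sqrt{3/8}\,r/6\ge r/10$. For small $\delta$, the length of the arc is therefore at least
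$$\frac r{10}\left(\nu r^{-2}-4\right)\ge\frac\nu{20\delta}.$$

3) Suppose that such a function $F$ satisfies (4) at $0$, and assume $F(0)=0$. Put $\Phi(v)=\int_0^v1/\Theta$. Take a small $\delta<\nu/20$, and then $0<\varepsilon<\min_{\|u\|=\delta}F(u)$ with $\Phi(\varepsilon)\le1$. The set
$$U=\{u\in B(0,\delta):F(u)<\varepsilon\}$$
is a forward invariant neighborhood of $0$.

From any point of $U\setminus\{0\}$, Peano's theorem gives a maximal solution of $\eta'=-\nabla F(\eta)/\|\nabla F(\eta)\|$ in $U\setminus\{0\}$. By (4), $\Phi(F(\eta))$ decreases at rate at least $1$. So $\eta$ has length at most $1$ and has an endpoint. This endpoint lies in $U$, because $F$ decreases along $\eta$, and by maximality it is $0$. This contradicts 2).

Finally, every solution tends to $0$, so a strict Lyapunov function has a strict local minimum there. □

**Remark.** Property 2) survives bi-Lipschitz changes of coordinates, with a different constant. Changing the Riemannian metric therefore cannot restore the KL inequality. Theorems 5 and 9 leave one dimension undecided: we do not know whether the converse holds for real analytic systems in $\mathbb R^3$.
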